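# Coding Versus Copying in Cooperative Caching

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nodes of a network have caches of limited size, and each node reads unit-size objects at known frequencies. Placement algorithms fill the caches with copies of the objects. We ask how much is lost by storing only copies, when a cache could hold any function of the objects and a read could decode from several caches, paying the distance to the farthest one. We show that nothing is lost on a hierarchical network, and that hierarchies are the only metrics on which this holds for all cache sizes and frequencies. In a general metric with $n$ nodes and $m$ objects, the worst-case loss in average latency is a factor of $\Theta(\log\min(n,m))$. The loss is bounded by a constant on planar networks and on networks of bounded doubling dimension. The upper bounds apply to nonlinear codes. The lower bound comes from a binary linear code on the hypercube, and it survives any constant-factor enlargement of the caches that hold copies.

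## 1 Introduction

Korupolu, Plaxton, and Rajaraman [14] studied how a set of cooperating caches should be filled so as to minimize the average distance from a reader to the object it wants. For hierarchical networks they gave an exact algorithm based on minimum-cost flow, and a distributed 13.93-approximation algorithm. They also observed that tree embeddings carry these results to general metrics at the price of a nearly logarithmic factor. That price was later reduced to a constant [3, 12]. As far as approximation is concerned, hierarchies therefore appear to be little more than a convenient special case.

All of these guarantees compare one arrangement of copies with another. A cache can store other things as well. Take three nodes on a path, each with room for one object. The left node holds $x$ and the right node holds $y$. A copy in the middle helps only one of them to obtain the other object, whereas $x\oplus y$ helps both.

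This paper compares the best arrangement of copies with the best use of the same memory. In that comparison hierarchies are distinguished from all other metrics, and a logarithmic loss in general metrics is unavoidable.

### 1.1 The problem

An instance consists of a metric on $n$ nodes, a cache size for each node, $m$ read-only objects, and access frequencies. A *placement* stores copies. A *code* stores arbitrary functions of the objects, within the same cache sizes. The latency of a request is the radius of the smallest ball around the requester whose caches determine the object. This models a reader that contacts several caches in parallel and waits for the last reply.

The *coding gain* is the factor by which the best code beats the best placement in average latency. We would like to know on which networks it equals 1, and how large it can be on the others. Section 2 gives the formal definitions.

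### 1.2 Our results

In Section 3 we prove that **a network has coding gain 1 for all cache sizes and frequencies if and only if it is a hierarchy.** On a hierarchy, every code can be replaced by a placement that is at least as fast on every request. Hence the flow algorithm of [14] is optimal among all codes, and the amortizing algorithm of [14] is within a factor of 13.93 of the best code.

In Section 4 we prove that **the gain is $O(\log\min(n,m))$ in every metric.** It is also $O(\beta)$ in metrics that admit padded decompositions with parameter $\beta$. This gives $O(1)$ for planar graphs, $O(\log h)$ for graphs with no $K_h$ minor, and $O(1+\delta)$ for doubling dimension $\delta$. These bounds hold even if the code is given credit for delivering only part of an object. We also show that a placement with $b\ge2$ times the cache space can match every request of a code to within a factor of $O(1+\log m/\log b)$.

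Our main result, in Section 5, is a **matching lower bound of $\Omega(\log\min(n,m))$.** We construct a code on the hypercube in which every node decodes, from itself and its neighbors, twice as many objects as its cache can hold. Nodes that want the same object are at distance $\Omega(\log n)$, so no copy can be close to two of them. The construction also shows that the dependence on $h$, on $\delta$, and on $\log m/\log b$ above is optimal. It rests on an algebraic lemma proved in Section 6. A read in this code contacts $\Theta(\log n)$ neighbors, so the separation concerns latency and not bandwidth.

### 1.3 Related work

The closest work is on geo-distributed storage. Cadambe and Lyu [6] gave an example in which coding across objects lowers the average latency. Acharya, Kumar, and Cadambe [1] formalized the latency measure that we use. For unit caches and uniform demand, they characterized when copies attain a natural lower bound, and they later considered weighted demands [2]. Pathegama and Cadambe [18] proved, again for unit caches and uniform demand, that the problem is NP-hard and that copies are optimal on trees and some other graphs. They ask for bounds and approximations in the regimes where coding helps. We know of no earlier upper bound on the gain in a general metric, and of no earlier example in which it is unbounded.

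Coding gains have been studied more extensively for throughput. Coded caching [16] reduces the load on a broadcast link. In undirected networks, Zhang, Li, and Li [20] showed that coding can beat routing for multiple unicast, and Cao [8] showed that the largest gap for $k$ sessions is $\Theta(\log k)$. Those results concern edge capacities, and we do not use them.

The nearest relative of our lower bound is the multicast gap of Braverman and He [5]. Their instances also keep the receivers of each message far apart, and they serve these receivers from a locally decodable code. Their $\Omega(\log k)$ gap for $k$ sources uses the Hadamard code and hence exponentially many nodes. Our code is different, and needs only polynomially many nodes in the number of objects.

Our upper bounds use several known tools: filtering [15], its application to data placement together with flow rounding [3], the pairing of centers of Charikar and Li [9], the nested partitions of Bartal [4], and the random partition of Calinescu, Karloff, and Rabani [7] as analyzed by Mendel and Naor [17].

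## 2 Preliminaries

We write $\lg$ for $\log_2$, and $k$ for $\min(n,m)$.

### 2.1 Networks and hierarchies

A *network* is a metric space $(V,d)$ with $n$ nodes. We write $B(u,r)$ for the closed ball of radius $r$ around $u$.

As in [14], a single node is a *hierarchy*. A larger set is a hierarchy if it splits into two or more hierarchies of smaller diameter, its *children*, such that any two nodes in different children are at distance equal to the diameter of the set. Equivalently, $d(u,w)\le\max(d(u,v),d(v,w))$ for all $u,v,w$. The *descendants* of a hierarchy are the hierarchy itself and the descendants of its children. Every ball in a hierarchy is a descendant.

A partition of $V$ *cuts* a ball if no single part contains the ball. For $\beta\ge1$, a network is *$\beta$-decomposable* if for every $\Delta>0$ there is a random partition into parts of diameter at most $\Delta$ that cuts each ball $B(u,r)$ with probability at most $\beta r/\Delta$. Conroy and Filtser [10] proved that the shortest-path metric of a weighted graph with no $K_h$ minor is $O(\log h)$-decomposable.

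### 2.2 Placements and codes

An *instance* on a network consists of a set $\Psi$ of $m\ge1$ objects, integers $\mathit{size}(v)\ge0$, reals $\mathit{frequency}(u,\psi)\ge0$, and a real number $\mathit{penalty}$ that is at least the diameter of $V$. For $U\subseteq V$, let $\mathit{size}(U)=\sum_{v\in U}\mathit{size}(v)$.

A *placement* $A$ stores at most $\mathit{size}(v)$ objects at each node $v$. We define $\mathit{latency}(A,u,\psi)$ as the distance from $u$ to the nearest copy of $\psi$, or as $\mathit{penalty}$ if there is no copy.

A *code* $X$ uses a finite alphabet $\Sigma$ of any size greater than 1. The contents $W_\psi$ of the objects are independent and uniform in $\Sigma$. Each node $v$ stores $X_v\in\Sigma^{\mathit{size}(v)}$, an arbitrary function of all the contents. Since $\Sigma$ may be large, a code may split objects into pieces. We measure entropy in base $|\Sigma|$, write $X_U=(X_v)_{v\in U}$, and define
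$$\mathit{info}(U,\psi)=I(W_\psi;X_U)\in[0,1].$$
This quantity is nondecreasing in $U$, and it equals 1 exactly when $X_U$ determines $W_\psi$.

We define $\mathit{latency}(X,u,\psi)$ as the least $r$ with $\mathit{info}(B(u,r),\psi)=1$, or as $\mathit{penalty}$ if there is no such $r$. We also define
$$\mathit{delay}(X,u,\psi)=\int_0^{\mathit{penalty}}\bigl(1-\mathit{info}(B(u,r),\psi)\bigr)\,dr .$$
The delay never exceeds the latency. For example, if pieces of objects are stored without coding, then the delay is the latency of an average piece. We prove our upper bounds on the gain against delay and our lower bounds against latency, so both hold for either measure.

The *cost* of a placement or a code is the sum of $\mathit{frequency}(u,\psi)$ times the latency of $(u,\psi)$, over all $u$ and $\psi$. The *coding gain* of a class of instances is the least $\gamma\ge1$ such that, for every instance in the class and every code $X$, some placement has cost at most $\gamma\cdot\mathit{cost}(X)$.

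### 2.3 Two basic lemmas

A family of sets is *laminar* if any two of its members are disjoint or nested. The next lemma is the only property of codes, apart from the monotonicity of $\mathit{info}$, that our upper bounds use.

**Lemma 2.1** *For each $j$ in a finite set $J$, let $\psi_j$ be an object and let $U_j\subseteq V$. Suppose that the sets $U_j$ form a laminar family, and that $U_i\cap U_j=\emptyset$ whenever $i\ne j$ and $\psi_i=\psi_j$. Then every code satisfies*
$$\sum_{j\in J}\mathit{info}(U_j,\psi_j)\le \mathit{size}\Bigl(\bigcup_{j\in J}U_j\Bigr).$$

**Proof:** We may discard the empty sets. For $U\subseteq V$ and $T\subseteq\Psi$, let $g(U,T)=H(X_U\mid W_{\Psi\setminus T})$. Then $0\le g(U,T)\le\mathit{size}(U)$, and $g$ is subadditive in $U$. If $\psi\notin T$ and $T'=T\cup\{\psi\}$, then the independence of the objects gives
$$g(U,T')-g(U,T)=I(W_\psi;X_U\mid W_{\Psi\setminus T'})\ge \mathit{info}(U,\psi).\tag{1}$$

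We prove a stronger claim by induction on $|J|$: if $U$ contains every $U_j$ and $T$ contains no $\psi_j$, then
$$g(U,T)+\sum_{j\in J}\mathit{info}(U_j,\psi_j)\le\mathit{size}(U).$$
The claim is clear for $J=\emptyset$. Otherwise choose $j$ with $U_j$ maximal. Split the remaining indices into the set $J'$ of those $i$ with $U_i\subseteq U_j$, and the set $J''$ of those with $U_i\subseteq U\setminus U_j$. No index in $J'$ has object $\psi_j$. The induction hypothesis for $(J',U_j,T\cup\{\psi_j\})$, together with (1), gives
$$g(U_j,T)+\mathit{info}(U_j,\psi_j)+\sum_{i\in J'}\mathit{info}(U_i,\psi_i)\le\mathit{size}(U_j).$$
Adding the induction hypothesis for $(J'',U\setminus U_j,T)$ and using subadditivity proves the claim. ∎

We also need the integrality of circulation polytopes [19], in the following form.

**Lemma 2.2** *For every circulation $f$ in a directed graph, there is a random integral circulation with expectation $f$ whose value on each arc $e$ is always $\lfloor f(e)\rfloor$ or $\lceil f(e)\rceil$.* ∎

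## 3 Coding on a hierarchy

In this section we convert a code into a flow, in essentially the graph that [14] uses to compute an optimal placement.

**Lemma 3.1** *For every code on a hierarchy $V$, there is a random placement such that each descendant $\alpha$ of $V$ holds a copy of each object $\psi$ with probability at least $\mathit{info}(\alpha,\psi)$.*

**Proof:** Form a graph with a vertex $s$, a vertex for each node $v$, and a vertex $\langle\psi,\alpha\rangle$ for each object $\psi$ and descendant $\alpha$. The arcs are
$$s\to\langle\psi,V\rangle,\qquad \langle\psi,\alpha\rangle\to\langle\psi,\alpha'\rangle,\qquad \langle\psi,\{v\}\rangle\to v,\qquad v\to s,$$
where $\alpha'$ ranges over the children of $\alpha$. The unique arc entering $\langle\psi,\alpha\rangle$ has lower bound $\mathit{info}(\alpha,\psi)$, and the arc $v\to s$ has capacity $\mathit{size}(v)$. All other lower bounds are 0, and all other capacities are infinite.

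By Hoffman's theorem [19], a feasible circulation exists if, for every vertex set $S$, the total lower bound entering $S$ is at most the total capacity leaving $S$. We may assume that no arc of infinite capacity leaves $S$. If $s\in S$, then $S$ contains every vertex and there is nothing to check. Suppose $s\notin S$, and consider the vertices $\langle\psi,\alpha\rangle\in S$ whose entering arc starts outside $S$. For each fixed $\psi$, their sets $\alpha$ are disjoint. Every node $v$ in any of these sets belongs to $S$, so its arc $v\to s$ leaves $S$. Lemma 2.1 now gives the required inequality.

Round a feasible circulation by Lemma 2.2, and store $\psi$ at $v$ if the arc $\langle\psi,\{v\}\rangle\to v$ has positive flow. This respects the cache sizes. The set $\alpha$ holds a copy of $\psi$ exactly when the arc entering $\langle\psi,\alpha\rangle$ has positive flow. If that arc carried $f$ before rounding, this has probability $\min(1,f)\ge\mathit{info}(\alpha,\psi)$. ∎

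**Theorem 3.1** *The instances on a network have coding gain 1 if and only if the network is a hierarchy. Moreover, for every code $X$ on a hierarchy there is a random placement $A$ such that, for all $u$ and $\psi$,*
$$\mathbf E[\mathit{latency}(A,u,\psi)]\le\mathit{delay}(X,u,\psi),$$
*and $\mathit{latency}(A,u,\psi)\le\mathit{latency}(X,u,\psi)$ with probability 1.*

**Proof:** On a hierarchy, take $A$ from Lemma 3.1. The ball $B(u,r)$ lacks a copy of $\psi$ with probability at most $1-\mathit{info}(B(u,r),\psi)$. Integrating over $r$ gives the first inequality. A ball that determines $\psi$ holds a copy with probability 1, which gives the second.

If the network is not a hierarchy, choose nodes with $d(u,w)>\max(d(u,v),d(v,w))$. Give $u$, $v$, and $w$ caches of size 1, and give all other nodes size 0. There are two objects, $\phi$ and $\psi$. The requests $(u,\phi)$ and $(w,\psi)$ have a large frequency, the requests $(u,\psi)$ and $(w,\phi)$ have frequency 1, and all other frequencies are 0. Storing $W_\phi$, $W_\phi\oplus W_\psi$, and $W_\psi$ at $u$, $v$, and $w$ costs at most $d(u,v)+d(v,w)$.

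A placement that is equally cheap must store $\phi$ at $u$ and $\psi$ at $w$. The other two requests then cost at least $d(u,v)$ and $d(v,w)$, respectively. Since $v$ holds at most one object, one of them costs $d(u,w)$. The placement is therefore strictly more expensive than the code. ∎

## 4 Upper bounds for general networks

To apply Lemma 2.1 in a general network, we select well-separated requests for each object and surround them by a random laminar family. Each selected request needs protection only from partitions at its own scale and above. The resulting failure probabilities form a geometric series, so we avoid the sum over all scales that a tree embedding would incur.

### 4.1 Centers and territories

The first lemma adapts [7, 17] to a set $Z$ that need not cover the network.

**Lemma 4.1** *Let $L>0$, $\kappa\ge1$, and $Z\subseteq V$. Suppose that every ball of radius $3L$ contains at most $\kappa$ nodes of $Z$. Then there is a random partition of $V$ with two properties. Every part that contains a node within distance $L$ of $Z$ has diameter less than $4L$. Every ball of radius $r\le L/4$ is uncut with probability at least $(2\kappa)^{-4r/L}$.*

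**Proof:** Choose $R$ uniformly in $[L,2L)$, and order $Z$ uniformly at random. Each node joins the first member of $Z$ within distance $R$ of it. The nodes with no such member form one more part. The first property is immediate.

Fix $u$ and $r\le L/4$. Let $N(\rho)=|Z\cap B(u,\rho)|$ and $N^+=\max(N,1)$. Call $R$ *good* unless $N(R-r)=0<N(R+r)$. The other values of $R$ lie in an interval of length $2r$, so $R$ is good with probability $p\ge1-2r/L\ge1/2$.

The ball $B(u,r)$ is uncut if $N(R+r)=0$, or if the first member of $Z\cap B(u,R+r)$ lies in $B(u,R-r)$. For good $R$, it is therefore uncut with probability at least $N^+(R-r)/N^+(R+r)$. Moreover,
$$\int_L^{2L}\ln\frac{N^+(R+r)}{N^+(R-r)}\,dR\le\int_{2L-r}^{2L+r}\ln N^+(\rho)\,d\rho\le2r\ln\kappa,$$
and the integrand on the left is nonnegative. By Jensen's inequality over the good values of $R$, the ball is uncut with probability at least
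$$p\exp\Bigl(-\frac{2r\ln\kappa}{pL}\Bigr)\ge\Bigl(1-\frac{2r}{L}\Bigr)\kappa^{-4r/L}\ge(2\kappa)^{-4r/L}.$$
The last step uses $1-x\ge4^{-x}$ for $0\le x\le1/2$. ∎

Taking $Z$ to be an $L$-net recovers the known fact [13] that a network of doubling dimension $\delta$ is $O(1+\delta)$-decomposable.

Let $J$ be a set of pairs $j=(u_j,\psi_j)$ consisting of a node and an object. We call these pairs *centers*. Let $\Delta_j$ be the distance from $u_j$ to the nearest node of another center with object $\psi_j$. If there is no such center, let $\Delta_j=\infty$ and $r/\Delta_j=0$. A *system of territories* is a family $(U_j)_{j\in J}$ that satisfies the hypotheses of Lemma 2.1.

**Lemma 4.2** *(a) There is a random system of territories such that, for all $j$ and all $r\le\Delta_j/64$,*
$$\Pr[B(u_j,r)\subseteq U_j]\ge(2k)^{-128r/\Delta_j}.$$
*(b) If the network is $\beta$-decomposable, there is a random system of territories such that $\Pr[B(u_j,r)\not\subseteq U_j]\le16\beta r/\Delta_j$ for all $j$ and $r$.*

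**Proof:** If $\Delta_j=\infty$, let $U_j=V$. Otherwise the *scale* of $j$ is the integer $s$ with $2^s\le\Delta_j<2^{s+1}$. For each scale $s$ that occurs, we draw an independent partition $P_s$ as follows.

For (a), apply Lemma 4.1 with $L=2^{s-3}$ and with $Z$ the set of nodes of the centers of scale $s$. A ball of radius $3L$ has diameter less than $2^s$, so it contains at most one such center for each object. We may thus take $\kappa=k$. For (b), use the definition of decomposability with $\Delta=2^{s-2}$. In both cases, the part of $P_s$ that contains a center of scale $s$ has diameter less than $2^{s-1}$.

For $j$ of scale $s$, let $U_j$ be the part containing $u_j$ in the common refinement of the partitions $P_{s'}$ with $s'\ge s$. These refinements are nested, so the family is laminar. Every node of $U_j$ is at distance less than $\Delta_j/2$ from $u_j$. Two centers $i\ne j$ with the same object are at distance at least $\max(\Delta_i,\Delta_j)$, so their territories are disjoint.

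We have $B(u_j,r)\subseteq U_j$ whenever no $P_{s'}$ with $s'\ge s$ cuts this ball. In case (a), $r\le\Delta_j/64<2^{s-3}/4$, so Lemma 4.1 applies at all of these scales. The bound follows by independence, since
$$\sum_{s'\ge s}\frac{4r}{2^{s'-3}}=\frac{64r}{2^s}\le\frac{128r}{\Delta_j}.$$
In case (b), the failure probability is at most $\sum_{s'\ge s}\beta r/2^{s'-2}\le16\beta r/\Delta_j$. ∎

We select the centers by *filtering*. Given numbers $\ell(u,\psi)\ge0$ and a parameter $\tau>0$, scan the nodes for each object $\psi$ in nondecreasing order of $\ell(u,\psi)$. Make $(u,\psi)$ a center unless an earlier center for $\psi$ is within distance $\tau\ell(u,\psi)$ of $u$. Writing $\ell_j=\ell(u_j,\psi_j)$, we obtain two properties.

- **(F1)** For each $(u,\psi)$ there is a center $j$ with $\psi_j=\psi$, $\ell_j\le\ell(u,\psi)$, and $d(u,u_j)\le\tau\ell(u,\psi)$.
- **(F2)** Every center satisfies $\Delta_j>\tau\ell_j$.

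### 4.2 From a code to a placement

Fix a code $X$ on a $\beta$-decomposable network, and let $K=\min(128\lg(2k),16\beta)$. Filter with $\ell(u,\psi)=\mathit{delay}(X,u,\psi)$ and $\tau=2K$. One of the two parts of Lemma 4.2 provides territories with
$$\Pr[B(u_j,r)\not\subseteq U_j]\le Kr/\Delta_j\qquad\text{for all } j \text{ and } r.\tag{2}$$
(If part (a) is used and $r>\Delta_j/64$, then the right side exceeds 1.)

For a center $j$, let $r$ range over the distances from $u_j$ to the nodes. Let $p_{j,r}$ be the jump at $r$ of the step function $\mathit{info}(B(u_j,r),\psi_j)$, where $p_{j,0}$ is its value at 0. Let $q_j=1-\sum_rp_{j,r}$. Then
$$\ell_j=\sum_r r\,p_{j,r}+q_j\cdot\mathit{penalty}.$$
Define
$$\mu_{j,r}=p_{j,r}\max(0,1-Kr/\Delta_j),\qquad x_j=\sum_r\mu_{j,r}\le1.$$
If $\Delta_j$ is finite, then $\Delta_j\le\mathit{penalty}$. Since $K\ge1$, property (F2) gives
$$1-x_j\le q_j+\sum_r p_{j,r}\frac{Kr}{\Delta_j}\le\frac{K\ell_j}{\Delta_j}\le\frac12.\tag{3}$$

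**Lemma 4.3** *Each amount $\mu_{j,r}$ can be divided among the nodes of $B(u_j,r)$ in such a way that every node $v$ receives at most $\mathit{size}(v)$ in total.*

**Proof:** Let $Q$ be any set of pairs $(j,r)$, and let $U$ be the union of the corresponding balls. By the max-flow min-cut theorem, it suffices to show that $\sum_{(j,r)\in Q}\mu_{j,r}\le\mathit{size}(U)$.

Fix an outcome of the territories, and call $(j,r)\in Q$ *safe* if $B(u_j,r)\subseteq U_j$. For each $j$, the sum of $p_{j,r}$ over the safe pairs is at most $\mathit{info}(U_j\cap U,\psi_j)$, because the largest safe ball lies in $U_j\cap U$. The sets $U_j\cap U$ satisfy the hypotheses of Lemma 2.1. Hence the sum of $p_{j,r}$ over all safe pairs is at most $\mathit{size}(U)$. Taking expectations and applying (2) completes the proof. ∎

**Lemma 4.4** *There is a random placement $A$ such that $\mathbf E[\mathit{latency}(A,u_j,\psi_j)]\le(3K+1)\ell_j$ for every center $j$.*

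**Proof:** For each object, repeatedly pair the two closest unpaired centers, until at most one remains. A *group* is a pair or a remaining center. Form a circulation along the paths
$$s\to\text{group of }j\to j\to(j,r)\to v\to s,$$
with the amounts given by Lemma 4.3. The arc entering $j$ carries $x_j\le1$. By (3), the arc entering a pair carries at least 1.

Round this circulation by Lemma 2.2. If a unit passes through $(j,r)$ to $v$, store $\psi_j$ at $v$, and say that $j$ is *served at radius $r$*. The cache sizes are respected, and some member of every pair is served. A center $j$ is served at most once, and it is served at radius $r$ with probability $\mu_{j,r}$. In particular, this can happen only if $r<\Delta_j$.

If $\Delta_j=\infty$, then $\mu_{j,r}=p_{j,r}$. The expected latency is then at most $\sum_rr\,p_{j,r}+q_j\cdot\mathit{penalty}=\ell_j$.

Otherwise let $j'$ be a nearest other center for $\psi_j$, and consider the first pair formed that contains $j$ or $j'$. Both were still unpaired at that moment, so the members of this pair are within $\Delta_j$ of each other. Each member $i$ therefore satisfies $d(u_j,u_i)\le2\Delta_j$ and $\Delta_i\le\Delta_j$. One of them is served, so there is always a copy of $\psi_j$ within $3\Delta_j$ of $u_j$. By (3), the expected latency is at most
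$$\sum_r r\mu_{j,r}+3\Delta_j(1-x_j)\le(3K+1)\ell_j.\qquad∎$$

**Theorem 4.1** *For every code $X$ on a $\beta$-decomposable network, there is a random placement $A$ such that, for all $u$ and $\psi$,*
$$\mathbf E[\mathit{latency}(A,u,\psi)]\le(5K+1)\,\mathit{delay}(X,u,\psi),\qquad K=\min(128\lg(2k),16\beta).$$

**Proof:** Take $A$ from Lemma 4.4 and $j$ from (F1). Then $\mathit{latency}(A,u,\psi)\le d(u,u_j)+\mathit{latency}(A,u_j,\psi)$. The right side has expectation at most $(2K+3K+1)\,\ell(u,\psi)$. ∎

Every finite network is $\beta$-decomposable for some $\beta$, so the $O(\log 2k)$ bound holds without restriction. Summing over the requests shows that the coding gain is at most $5K+1$. In particular, any constant-factor approximation algorithm for placement is within a factor of $O(K)$ of the best code.

### 4.3 Larger caches

With additional space, one placement suffices for all requests.

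**Theorem 4.2** *For every code $X$ and every integer $b\ge2$, there is a placement $A$ for the cache sizes $b\cdot\mathit{size}(v)$ such that, for all $u$ and $\psi$,*
$$\mathit{latency}(A,u,\psi)\le\Bigl(65+\frac{128\lg(2k)}{\lg b}\Bigr)\mathit{latency}(X,u,\psi).$$

**Proof:** We may ignore the objects that $X_V$ does not determine, since their latency under $X$ is $\mathit{penalty}$. Filter the others with $\ell(u,\psi)=\mathit{latency}(X,u,\psi)$ and $\tau=64+128\lg(2k)/\lg b$. Let $B_j=B(u_j,\ell_j)$, so that $\mathit{info}(B_j,\psi_j)=1$. By (F2) and Lemma 4.2(a), $B_j\subseteq U_j$ with probability at least $(2k)^{-128/\tau}\ge1/b$.

Let $Q$ be a set of centers, and let $U=\bigcup_{j\in Q}B_j$. Lemma 2.1, applied to the sets $U_j\cap U$, shows that at most $\mathit{size}(U)$ centers $j\in Q$ have $B_j\subseteq U_j$. Taking expectations gives $|Q|\le b\cdot\mathit{size}(U)$. By Hall's theorem, every center $j$ can be given a copy in $B_j$ within the enlarged sizes. By (F1), every request then has latency at most $(\tau+1)\ell(u,\psi)$. ∎

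## 5 A matching lower bound

### 5.1 The instance

Fix integers $t\ge1$ and $b\ge1$, and set
$$\lambda=2\lceil\lg b\rceil+6,\qquad a=2t\lambda+1,\qquad c=2ab,\qquad D=a+c-1.$$
The network is $V=\mathbf F_2^D$ with the Hamming metric. Its coordinates are numbered from 0 to $D-1$. Every cache has size $a$, and the penalty is $D$.

**Lemma 5.1** *There is a linear map $\pi:\mathbf F_2^D\to\mathbf F_2^{a-1}$ such that $d(u,v)>2t$ whenever $u\ne v$ and $\pi(u)=\pi(v)$.*

**Proof:** We use the Gilbert–Varshamov argument. At most $(eD/2t)^{2t}$ vectors have weight at most $2t$. Since $D\le3ab$, we have $eD/2t\le9b(\lambda+1)\le2^\lambda$. The last step holds because $9(2y+7)\le64\cdot2^y$ for every integer $y\ge0$, and in particular for $y=\lceil\lg b\rceil$. Hence fewer than $2^{2t\lambda}=2^{a-1}$ nonzero vectors have weight at most $2t$. A random linear map sends each of them to 0 with probability $2^{-(a-1)}$, so some map sends none of them to 0. ∎

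The objects are the pairs $(i,z)$ with $0\le i<c$ and $z\in\mathbf F_2^{a-1}$. Thus $m=c\,2^{a-1}$. Node $u$ requests each of the $c$ objects $(i,\pi(u))$ with frequency 1. All other frequencies are 0.

**Lemma 5.2** *Every placement, even with caches of size $ab$, costs at least $cn(t+1)/2$.*

**Proof:** There are $cn$ requests and at most $abn=cn/2$ copies. By Lemma 5.1, a copy is within distance $t$ of at most one node that requests its object. So at least half of the requests have latency at least $t+1$. ∎

### 5.2 The code

For a function $x:\mathbf F_2^D\to\mathbf F_2$ and a coordinate $s$ with unit vector $e_s$, define
$$(\partial_sx)(u)=x(u)+x(u+e_s).$$
The *degree* of a function is the degree of its multilinear polynomial. We now state our main technical lemma, which is proved in Section 6. The system in it has more equations than unknowns when $c>a$, yet it is solvable for every right side of low degree.

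**Lemma 5.3** *Let $a,c\ge1$ and $D=a+c-1$. For any functions $f_0,\dots,f_{c-1}:\mathbf F_2^D\to\mathbf F_2$ of degree less than $a$, there are functions $x_0,\dots,x_{a-1}:\mathbf F_2^D\to\mathbf F_2$ such that*
$$\sum_{j=0}^{a-1}\partial_{i+j}\,x_j=f_i\qquad(0\le i<c).\tag{4}$$

**Lemma 5.4** *The instance of Section 5.1 has a binary linear code in which every request has latency at most 1.*

**Proof:** Let $\Sigma=\mathbf F_2$, and define $f_i(u)=W_{(i,\pi(u))}$. This is a function of $a-1$ linear forms in $u$, so it has degree less than $a$. Take a solution of (4). Since (4) is a linear system, the solution can be chosen to depend linearly on the contents $W$. Node $u$ stores the $a$ bits $x_0(u),\dots,x_{a-1}(u)$. By (4),
$$W_{(i,\pi(u))}=\sum_{j=0}^{a-1}\bigl(x_j(u)+x_j(u+e_{i+j})\bigr).$$
Every term on the right is stored at $u$ or at a neighbor of $u$. ∎

### 5.3 The main theorem

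The code of Lemma 5.4 costs at most $cn$. Comparing it with Lemma 5.2, and noting that $m=ab\,2^a$, gives the following bound.

**Theorem 5.1** *For all integers $t,b\ge1$, there is an instance on a hypercube with $\lg m=O(t\lg(2b))$ and the following property. Every placement with $b$ times the given cache sizes costs at least $(t+1)/2$ times as much as a binary linear code with the given sizes. For $b=1$, the instance has $n=2^{36t+2}$ nodes and $m\le n$ objects.* ∎

For $b\ge2$ the ratio is $\Omega(\log m/\log b)$, which matches Theorem 4.2. For $b=1$ it is at least $(\lg n)/72$. A graph with $n$ nodes has doubling dimension at most $\lg n$ and has no $K_{n+1}$ minor. Choosing the largest admissible $t$ in each case, and applying Theorem 4.1, we obtain our main theorem.

**Theorem 5.2** *The coding gain is*

1. *$\Theta(\log\min(n,m))$ for the instances with at most $n\ge2$ nodes and at most $m\ge2$ objects;*
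2. *$\Theta(\delta)$ for the instances on networks of doubling dimension at most $\delta$, where $\delta\ge1$;*
3. *$\Theta(\log h)$ for the instances on weighted graphs with no $K_h$ minor, where $h\ge3$.* ∎

## 6 Proof of the main technical lemma

The operators $\partial_s$ commute and square to zero, so they generate an exterior algebra over $\mathbf F_2$. Lemma 5.3 says that the rows of the Hankel matrix $(\partial_{i+j})$ satisfy no relation of degree less than $a$. The analogous fact over a polynomial ring is classical and can be read from the Buchsbaum–Rim complex [11]. The exterior version may also be known in that language. We give a direct proof.

For a set $T$ of coordinates, let $u^T=\prod_{s\in T}u_s$. Then $\partial_su^T=u^{T\setminus\{s\}}$ if $s\in T$, and $\partial_su^T=0$ otherwise. Let $\mathcal P_r$ be the span of the monomials $u^T$ with $|T|=r$. The left side of (4) defines a linear map
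$$M_r:\mathcal P_{r+1}^{\,a}\to\mathcal P_r^{\,c}.$$
By linearity, it suffices to prove that $M_r$ is onto for each $r$ with $0\le r<a$.

Suppose that a linear functional $w$ vanishes on the image of $M_r$. For $0\le i<c$ and $|S|=r$, let $w_{i,S}$ be its value on the monomial $u^S$ in position $i$. We must show that every $w_{i,S}$ is 0. Applying $M_r$ to the monomial $u^T$ in position $j$ gives
$$\sum_{\substack{0\le i<c\\ i+j\in T}}w_{i,\,T\setminus\{i+j\}}=0\qquad(0\le j<a,\ |T|=r+1).\tag{5}$$

Introduce indeterminates $z_0,\dots,z_r$ over $\mathbf F_2$. For sets of coordinates with $|T|=r+1$ and $|S|=r$, define
$$E_T=\det\bigl(z_l^{\,s}\bigr)_{0\le l\le r,\ s\in T},\qquad E_S^{(l)}=\det\bigl(z_{l'}^{\,s}\bigr)_{l'\ne l,\ s\in S},$$
where an empty determinant equals 1. Signs play no role in characteristic 2. For any coordinate $s$, expansion along a column gives
$$\sum_{l=0}^r z_l^{\,s}E_S^{(l)}=\begin{cases}E_{S\cup\{s\}}&\text{if }s\notin S,\\0&\text{if }s\in S.\end{cases}\tag{6}$$

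Now define the polynomials
$$G_l=\sum_{i,S}w_{i,S}\,z_l^{\,i}\,E_S^{(l)}\qquad(0\le l\le r).$$
If $0\le i<c$ and $0\le j<a$, then $i+j\le D-1$ is a coordinate. Hence, for $0\le j<a$, equations (6) and (5) give
$$\sum_{l=0}^rz_l^{\,j}G_l=\sum_{i,S:\ i+j\notin S}w_{i,S}\,E_{S\cup\{i+j\}}=\sum_{|T|=r+1}E_T\sum_{\substack{0\le i<c\\ i+j\in T}}w_{i,\,T\setminus\{i+j\}}=0.$$
Since $r<a$, this holds in particular for $j=0,\dots,r$. The Vandermonde matrix $(z_l^{\,j})_{0\le j,l\le r}$ is invertible over the field $\mathbf F_2(z_0,\dots,z_r)$. Therefore $G_0=0$.

Finally, if $S=\{s_1<\dots<s_r\}$, then the coefficient of $z_0^{\,i}z_1^{s_1}\cdots z_r^{s_r}$ in $G_0$ is $w_{i,S}$. Thus $w=0$, and $M_r$ is onto. This proves Lemma 5.3. ∎
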